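# AN EFFICIENT REGULARITY LEMMA FOR MIXTURES AND NOISE-TOLERANT LEARNING WITHOUT CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many robust learners rely on certified moment bounds, which can deteriorate by a factor of $K$ in a mixture of $K$ distributions. We show how to restore them without finding the components. If an $\alpha$ fraction of an otherwise arbitrary data set is certifiably hypercontractive with constant $A$, our algorithm finds a weighted subset of mass at least $\alpha^{O(A)}/2$ that is certifiably hypercontractive with constant $O(A^6)$. For fixed $A$, it runs in time polynomial in $1/\alpha$ and the input size.

When the components of a mixture are certifiably hypercontractive and anti-concentrated, this decomposes most of a sample into $\mathrm{poly}(K)$ cells whose moment bounds do not depend on $K$ or the dimension $d$. We deduce improper learners for multiclass linear classification and exact linear regression that tolerate a nasty noise rate independent of $d$ and $K$. They need no margin, separation, covariance bound or logconcavity. For arbitrary logconcave mixtures, we also agnostically learn normalized Lipschitz multi-index models with bounded labels to error $\mathrm{OPT}+\epsilon$. The running times are $\mathrm{poly}(d,K)$ when the accuracy and the remaining parameters are fixed.

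## 1 INTRODUCTION

This paper studies robust learning when the data come from many unrelated sources. Under a margin condition and a common covariance bound, Talwar (2020) and Shen (2025) learn halfspaces over logconcave mixtures with substantial noise. Anonymous (2027) treats $k$ classes, $K=O(k)$ bounded covariance components, and nasty noise of rate $\Theta(1/k^2)$. Their pruning program controls the corrupted points without ever identifying the components.

Avoiding identification matters, because learning even a mixture of $K$ Gaussians has statistical query complexity $d^{\Omega(K)}$ (Diakonikolas et al., 2017). Ignoring the components is also costly. In a given direction, one component of weight $1/K$ may carry all the variance. The mixture then has kurtosis of order $K$, and a rare component looks like a set of outliers. This leads to the following question.

> Can an efficient algorithm recover the moment bounds of the individual components, and the robustness they provide, without recovering the components?

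We show that it can. Our algorithm divides the data into cells that may bear no resemblance to the components but have comparable moment bounds.

Throughout, instances lie in $\mathbb R^d$. In the learning problems their last coordinate is $1$, so linear functions include affine ones. A multiclass linear classifier is a map $x\mapsto\arg\max_{y\in[k]}\langle W_y,x\rangle$, with ties given to the smallest label.

**Definition 1.1 (Nasty noise).** A sample of $n$ labeled examples is drawn independently from a clean distribution with marginal $\mathcal D_X$. An adversary inspects it and replaces at most $\eta n$ examples arbitrarily. The learner receives the resulting sample $S$. Its error is measured on the clean distribution.

### 1.1 Main results

For a distribution $\nu$ on $\mathbb R^d$, let $\sigma_\nu^2(w)=\mathbb E_\nu\langle w,x\rangle^2$. We call $\nu$ *$A$-certified*, or certifiably hypercontractive with constant $A\ge1$, if
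$$A\sigma_\nu^4(w)-\mathbb E_\nu\langle w,x\rangle^4$$
is a sum of squares of polynomials in $w$.

**Assumption 1.1 (Hypercontractive mixtures).** $\mathcal D_X$ is a mixture of $K$ distributions $\mathcal D_i$ with arbitrary weights. Each $\mathcal D_i$ is $A$-certified. For a known function $\theta:(0,1)\to(0,1]$, all $w$ and all $\beta$,
$$\Pr_{\mathcal D_i}\big(|\langle w,x\rangle|<\theta(\beta)\,\sigma_{\mathcal D_i}(w)\big)\le\beta .$$

**Assumption 1.2 (Logconcave mixtures).** $\mathcal D_X$ is a mixture of $K$ logconcave distributions with arbitrary weights, means and covariances.

We use real arithmetic and count a semidefinite program of polynomial size as solvable in polynomial time. Our first theorem applies to arbitrary data.

**Theorem 1.2 (Main theorem, dense subsets).** *Let $\lambda$ be a distribution on $n$ points of $\mathbb R^d$. Suppose some $A$-certified distribution $\nu$ satisfies $\nu\le\lambda/\alpha$. Given $\lambda,A,\alpha$, Algorithm 1 runs in time $\alpha^{-O(A^5)}\mathrm{poly}(n,d,\log\frac1\delta)$. With probability $1-\delta$ it returns $\omega:\mathbb R^d\to[0,1]$ such that $\mathbb E_\lambda\omega\ge\alpha^{128A}/2$ and the distribution proportional to $\omega\lambda$ is $2^{31}A^6$-certified.*

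In the remaining theorems, *efficient* means time and sample size $\mathrm{poly}(d,K,\log\frac1\delta)$. The polynomial, including its degree, may depend on the other parameters in the statement.

**Theorem 1.3 (Main theorem, regularity lemma).** *Suppose Assumption 1.1 holds and fix $\epsilon\in(0,1)$. From a sample $S$ with nasty noise rate $\eta$, an efficient algorithm computes $\mathrm{poly}(K)$ functions $\pi_a\ge0$ with $\sum_a\pi_a\le1$. With probability $1-\delta$:*

1. *$\sum_{x\in S}\sum_a\pi_a(x)\ge(1-\epsilon-\eta)n$.*
2. *Each cell, meaning the distribution on $S$ proportional to $\pi_a$, is $\Lambda$-certified, where $\Lambda$ depends only on $A,\theta,\epsilon$.*

*Under Assumption 1.2, for any fixed $t$, item 2 can be replaced by the following bound for each cell $\mu$, where $b$ depends only on $\epsilon$:*
$$\mathbb E_\mu\langle w,x\rangle^{2j}\le(bj)^{2j}\sigma_\mu^{2j}(w)\qquad\text{for all }w\text{ and all }j\le t.$$

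The bounds cover every point of a cell, including the corrupted ones. This gives three learning results.

**Theorem 1.4 (Multiclass classification).** *Suppose Assumption 1.1 holds and a $k$-class linear classifier gives the clean labels. For every $\epsilon\in(0,1)$ there is $\eta_0=\eta_0(A,\theta,k,\epsilon)>0$ such that an efficient algorithm achieves error at most $\epsilon$, with probability $1-\delta$, under nasty noise of rate $\eta\le\eta_0$.*

**Theorem 1.5 (Exact regression).** *Suppose Assumption 1.1 holds and the clean labels are $y=\langle w^*,x\rangle$. For every $\epsilon\in(0,1)$ there is $\eta_0=\eta_0(A,\theta,\epsilon)>0$ such that, under nasty noise of rate $\eta\le\eta_0$, an efficient algorithm returns $h$ with $\Pr_{\mathcal D_X}(h(x)\ne\langle w^*,x\rangle)\le\epsilon$, with probability $1-\delta$.*

**Theorem 1.6 (Agnostic multi-index models).** *Suppose Assumption 1.2 holds and the labels $y\in[-1,1]$ are arbitrary. Fix $m,L,\epsilon$. Let $\mathrm{OPT}$ be the infimum of $\mathbb E(y-f(Wx))^2$ over $1$-Lipschitz $f:\mathbb R^m\to\mathbb R$ and matrices $W$ with $\mathbb E\|Wx\|_2^2\le L$. From independent examples, an efficient algorithm returns $h$ with $\mathbb E(y-h(x))^2\le\mathrm{OPT}+\epsilon$, with probability $0.9$.*

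**Remark 1.7 (Examples).** Assumption 1.1 covers logconcave components, Student distributions with a fixed number of degrees of freedom above four, and images of Gaussians under unknown polynomial maps of fixed degree (Appendix C). The last family is closed under polynomial feature maps. For it, Theorems 1.4 and 1.5 therefore extend to polynomial targets of fixed degree.

**Remark 1.8 (Improperness).** Point masses satisfy Assumption 1.1. A proper version of Theorem 1.4 would thus solve an NP-hard agreement problem for halfspaces (Guruswami & Raghavendra, 2009).

### 1.2 Overview of techniques

**Algorithmic design.** We maintain a weighting $\mu$ of the data and try to certify it after pruning a small fraction. If this fails, we guess a set that the hidden distribution $\nu$ favors over $\mu$, and move $\mu$ toward it. The relative entropy of $\nu$ with respect to $\mu$ starts at most $\log(1/\alpha)$, so $O(\log(1/\alpha))$ correct guesses suffice. The difficulty is to make each guess correct with probability independent of $\alpha$ and $d$.

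**Cuts from a failed certificate.** A failed pruning yields a pseudo-distribution over directions, which we do not know how to round to a heavy-tailed direction. We use it instead to embed the data in a Euclidean space. Either $\nu$ mostly avoids the pruned points, or a constant fraction of $\nu$ lies in a cone that holds little of $\mu$. The cone is unknown, but a Gaussian vector points far enough along its axis with constant probability.

**Higher moments.** Theorem 1.6 needs moments that grow no faster than those of an exponential variable. A second cut achieves this by losing only a factor $C^j$ at order $2j$, where $C$ depends on the fourth moment alone.

## 2 RELATED WORK

For a single logconcave marginal, noise-tolerant halfspace learning was developed by Klivans et al. (2009) and Awasthi et al. (2017). Zheng (2026) treats affine halfspaces. Multiclass and multi-index models have been studied under Gaussian marginals (Diakonikolas et al., 2025; 2026a) and logconcave marginals (Diakonikolas et al., 2026b). Diakonikolas et al. (2018a) learn polynomial threshold functions with nasty noise under concentration and anti-concentration conditions. Certifiable hypercontractivity underlies robust moment estimation and regression (Kothari et al., 2018; Klivans et al., 2018). All these results place their conditions on the marginal as a whole.

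List-decodable algorithms try to recover the parameters of a hidden $\alpha$ fraction. Spectral covariance recovery is known in time $d^{\mathrm{poly}(1/\alpha)}$ (Ivkov & Kothari, 2022). The polynomial-time algorithm of Diakonikolas et al. (2023) has relative Frobenius error $\mathrm{poly}(1/\alpha)$. Theorem 1.2 asks only for some regular subset, and obtains polynomial time together with a constant independent of $\alpha$.

Several ingredients are borrowed. Branching after a failed filter goes back to the multifilter of Diakonikolas et al. (2018b). The reweighting resembles the boosting proofs of regularity by Trevisan et al. (2009). Gaussian threshold rounding is due to Karger et al. (1998), and Alman et al. (2026) use rare Gaussian cuts for learning. The applications use smooth boosting (Domingo & Watanabe, 2000; Servedio, 2003) and polynomial regression (Kalai et al., 2008). The main new step is Lemma 5.3.

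## 3 PRELIMINARIES

**Pseudo-expectations.** Write $p\preceq p'$ if $p'-p$ is a sum of squares. A pseudo-expectation of degree $2q$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$. It is *on the unit sphere* in variables $v$ if it vanishes on multiples of $\|v\|_2^2-1$.

On polynomials of degree at most $q$, it defines the inner product $\langle p,p'\rangle=\tilde{\mathbb E}[pp']$ and norm $\|p\|$, after factoring out null vectors. We write $u_x$ for the polynomial $w\mapsto\langle w,x\rangle$.

**Fact 3.1.** *Let each of $P,Q$ be $1$ or a positive semidefinite quadratic form. Then $e_i=\tilde{\mathbb E}[P^iQ^{q-i}]$, for $0\le i\le q$, is nonnegative and log-convex.*

This follows from $\tilde{\mathbb E}[P^{i-1}Q^{q-i-1}(aP+a'Q)^2]\ge0$ for all real $a,a'$.

**Fact 3.2.** *If $\nu$ is $A$-certified and $Q(x)$ is a positive semidefinite quadratic form, then $\nu(Q\ge\frac12\mathbb E_\nu Q)\ge1/(4A)$.*

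Indeed, write $Q$ as a sum of squared linear forms. Minkowski's inequality gives $\mathbb E_\nu Q^2\le A(\mathbb E_\nu Q)^2$, and the Paley–Zygmund inequality applies.

**Cited results.** Here $C$ denotes universal constants.

- **(R1)** For isotropic logconcave $x$ and even $l$, $\mathbb E\langle w,x\rangle^l\preceq(Cl)^l\|w\|_2^l$ (Storozhenko, 2026).
- **(R2)** For degree-$l$ polynomials $p$ on the uniform cube, $\mathbb Ep^4\preceq9^l(\mathbb Ep^2)^2$ as forms in the coefficients of $p$ (Barak et al., 2012).
- **(R3)** For degree-$l$ polynomials $p$ of a logconcave vector, $\Pr(|p|<s(\mathbb Ep^2)^{1/2})\le Cls^{1/l}$ (Carbery & Wright, 2001).
- **(R4)** A class of sets with $P$ real parameters, whose membership test takes $T$ arithmetic operations and comparisons, has VC dimension $O(PT)$ (Goldberg & Jerrum, 1995).

## 4 ALGORITHM

The algorithm takes an even integer $q$ and bounds $A_1,\dots,A_q\ge1$, with $A=A_2$. A distribution $\nu$ is *admissible* if $\mathbb E_\nu u_x^{2j}\preceq A_j\sigma_\nu^{2j}$ for all $j\le q$. There are two modes, each with its own test polynomial $\psi$:

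- **Mode (a):** $q=2$ and $\psi(u)=u^4/\Lambda$, where $\Lambda=2^{31}A^6$.
- **Mode (b):** $q=2t$ and $\psi(u)=\sum_{j=1}^tu^{2j}/(C_0^jA_j)$, where $C_0=2^{16}A^2$.

In both modes, set
$$c=\frac1{32A},\quad \kappa=2^{-q/2}\sqrt{\frac c{A_q}},\quad r=\Big(\frac5{c\kappa}\Big)^{q-1},\quad\Gamma=2^qr^2,\quad R=\sqrt{\frac{A\Gamma}c}.$$

**Random cuts.** Given $\tilde{\mathbb E}$ of degree $2q$, let $g$ be a standard Gaussian vector in its inner product space. Define
$$\zeta_x=\frac{u_x^q}{\|u_x^q\|}\mathbb 1(\|u_x^q\|\ge r),\qquad \zeta'_x=\frac{u_x^2}{R}\mathbb 1(\|u_x^2\|\le R).$$
A *random cut* is a uniformly chosen one of the three sets
$$B_1=\{x:2\tilde{\mathbb E}\psi(u_x)<1\},\quad B_2=\{x:\langle g,\zeta_x\rangle\ge4/\sqrt c\},\quad B_3=\{x:\langle g,\zeta'_x\rangle\ge4/\sqrt c\}.$$

**Algorithm 1** Extracting a regular subset

**Require:** A finitely supported distribution $\lambda$ and a density $\alpha$.

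1. Set $\omega\equiv1$ and $T=\lfloor2c^{-2}\log(1/\alpha)\rfloor$.
2. Repeat $T+1$ times:
   - Run Algorithm 2 on $\mu\propto\omega\lambda$.
   - If it accepts with polynomial $s$, **return** $\omega\cdot\mathbb 1(s<1)$.
   - Otherwise draw a random cut $B$ from its output, and multiply $\omega$ by $e^{-2c}$ outside $B$.
3. Restart from step 1. Report failure after the number of trials specified in Appendix B.

**Algorithm 2** Pruning with a moment certificate

**Require:** A finitely supported distribution $\mu$.

1. Set $s\equiv0$ and $U_1=\operatorname{supp}\mu$.
2. For $i=1,2,\dots$, while $\mu(U_i)\ge1-c$:
   - Let $\mu_i=\mu(\cdot\mid U_i)$ and $\Sigma_i=\mathbb E_{\mu_i}xx^\top$. If $\Sigma_i=0$, **accept** with $s$.
   - Substitute $w=(\Sigma_i^\dagger)^{1/2}v$, with $v$ in the range of $\Sigma_i$. Find $\tilde{\mathbb E}_i$ of degree $2q$ on the unit sphere in $v$ that maximizes $\tilde{\mathbb E}_i\mathbb E_{\mu_i}\psi(u_x)$.
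   - If the maximum is at most $1$, **accept** with $s$.
   - Add $\gamma_i\tilde{\mathbb E}_i\psi(u_x)$ to $s(x)$, using the least $\gamma_i>0$ for which $s$ reaches $1$ somewhere in $U_i$. Set $U_{i+1}=\{x\in U_i:s(x)<1\}$.
3. **Reject**, and output $\tilde{\mathbb E}p=\frac12\sum_i\gamma_i\tilde{\mathbb E}_ip+(1-\frac12\sum_i\gamma_i)\,p(0)$.

## 5 ANALYSIS

We first show that rejection yields a useful cut. We then analyze Algorithm 1, pass to samples, and derive the learners. The proofs are in Appendices A–D.

### 5.1 Analysis of Algorithm 2

**Lemma 5.1 (Pruning).** *Algorithm 2 stops after at most $|\operatorname{supp}\mu|$ iterations.*

1. *If it accepts, then $\mu(s<1)\ge1-c$. The distribution $\mu'=\mu(\cdot\mid s<1)$ is $\Lambda$-certified in mode (a). In mode (b), it satisfies $\mathbb E_{\mu'}\langle w,x\rangle^{2j}\le C_0^jA_j\sigma_{\mu'}^{2j}(w)$ for all $w$ and $j\le t$.*
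2. *If it rejects, then $\tilde{\mathbb E}$ is a pseudo-expectation and $\mu(B_1)<1-c$. Moreover, there is a set $U$ with $\mu(U)\ge1-c$ such that, for every sum of squares $P$ of degree at most $2q-2$,*
$$\mathbb E_\mu\big[\mathbb 1_U(x)\,\tilde{\mathbb E}[u_x^2P]\big]\le\tilde{\mathbb E}P.\tag{1}$$

The next lemma lets us use a separating vector without knowing it.

**Lemma 5.2 (Gaussian rounding).** *Let $\|z_x\|\le1$ for all $x$, and let $B=\{x:\langle g,z_x\rangle\ge4/\sqrt c\}$. Suppose a vector $M$ with $\|M\|\le D$ satisfies*
$$\nu(\langle z_x,M\rangle\ge1)\ge\mu(\langle z_x,M\rangle\ge\tfrac14)+2c.$$
*Then $\nu(B)\ge\mu(B)+c$ with probability at least $\exp(-O(D^2/c))$.*

**Lemma 5.3 (Cut lemma).** *Suppose Algorithm 2 rejects $\mu$, and let $\nu$ be admissible. A random cut satisfies $\nu(B)\ge\mu(B)+c/2$ with probability at least $p_0>0$, where $p_0$ depends only on $q,A,A_q$. In mode (a), $p_0=\exp(-O(A^3))$.*

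### 5.2 Analysis of Algorithm 1

**Proposition 5.4 (Extraction).** *Every output $\omega$ has $\mathbb E_\lambda\omega\ge\alpha^{128A}/2$, and the distribution proportional to $\omega\lambda$ satisfies the moment bounds of Lemma 5.1. If an admissible $\nu\le\lambda/\alpha$ exists, each trial returns an output with probability at least $p_0^T$.*

In mode (a), this gives Theorem 1.2.

### 5.3 Sample complexity and the partition

To extract cells repeatedly, we need the remainder of a component to stay admissible. Suppose Assumption 1.1 holds and every component is admissible with bounds $A_j$. Fix $\beta\in(0,1/4)$ and put
$$A'_j=\frac{A_j}{\beta}\Big(\frac2{\theta(\beta)^2}\Big)^j.\tag{2}$$

**Lemma 5.5 (Remainders).** *Draw $n\ge K(d/\beta)^{O(q)}\log(2K/\delta)$ clean examples. With probability $1-\delta$, the following holds for every component that contributes $n_i\ge\beta n/K$ of them. After discarding a fixed set of at most $2\beta n_i$ of its examples, every $[0,1]$-weighting of the rest with total weight at least $4\beta n_i$ normalizes to an admissible distribution with bounds $A'_j$.*

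**Proposition 5.6 (Partition).** *Assume the event of Lemma 5.5. Let $S$ be the corrupted sample, with any weights $\rho\in[0,1]^S$. An efficient algorithm returns $\mathrm{poly}(K)$ functions $\pi_a\ge0$ with $\sum_a\pi_a\le1$. Each distribution proportional to $\rho\pi_a$ satisfies the moment bounds of Lemma 5.1 for the inputs $A'_j$. With probability $1-\delta$,*
$$\sum_S\rho\Big(1-\sum_a\pi_a\Big)\le(7\beta+\eta)n.$$

### 5.4 Learning within the cells

**Lemma 5.7 (Weak learning).** *Let $\mu$ be a labeled distribution whose marginal is $\Lambda$-certified, with $y\in\{\pm1\}$. Suppose $y\langle w^*,x\rangle>0$ except on a set of mass $\eta'$. For any $H>0$, one can compute from $\mu$ a function $h:\mathbb R^d\to[-1,1]$ with*
$$\mathbb E_\mu[yh]\ge\big(\Lambda^{-1/2}-2\sqrt{\eta'}-1/H\big)/H.$$

**Lemma 5.8 (Approximation).** *For all $b,m,\epsilon$ there is $t$ with the following property. Suppose $z\in\mathbb R^m$ satisfies $\mathbb E\langle v,z\rangle^{2j}\le(bj)^{2j}$ for all unit $v$ and $j\le t$. Then every $1$-Lipschitz $f:\mathbb R^m\to[-1,1]$ has a polynomial $p$ of degree at most $t$ with $\mathbb E(f(z)-p(z))^2\le\epsilon^2$.*

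Boosting Lemma 5.7 gives Theorem 1.4. Absolute-loss regression in each cell gives Theorem 1.5. Polynomial regression in each cell, with Lemma 5.8, gives Theorem 1.6.

## 6 CONCLUSION AND LIMITATIONS

Certifiable moment bounds can be recovered from an anti-concentrated mixture without clustering it. The number of components then affects the running time, but not the tolerable noise rate.

The exponent of $K$ depends on the accuracy, the component constants and, for classification, the number of classes. In Theorem 1.6 the exponents come from a compactness argument and are not explicit. Our noise rates decrease with $\epsilon$, and the dependence is worse than what is known for one logconcave distribution. We do not obtain the vanishing error at fixed noise that a margin makes possible. Obtaining absolute exponents under Assumption 1.1 remains open.

## AI USE STATEMENT

An AI system developed the results and wrote this paper.

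## REFERENCES

J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

Anonymous. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. Under review at *ICLR*, 2027.

P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018a.

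I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018b.

I. Diakonikolas, D. Kane, J. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. *NeurIPS*, 2023.

I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. *FOCS*, 2025.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026a.

I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026b.

C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *COLT*, 2000.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

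V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.

M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 1998.

A. Klivans, P. Long, and R. Servedio. Learning halfspaces with malicious noise. *JMLR*, 2009.

A. Klivans, P. Kothari, and R. Meka. Efficient algorithms for outlier-robust regression. *COLT*, 2018.

P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.

J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. *ALT*, 2025.

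A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

K. Talwar. On the error resistance of hinge-loss minimization. *NeurIPS*, 2020.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

## A ANALYSIS OF ALGORITHM 2

**Proof of Lemma 5.1.** Each iteration that does not accept removes a point, which bounds the number of iterations.

*Acceptance.* The case $\Sigma_i=0$ is trivial. Otherwise, take $w$ with $\sigma_{\mu_i}(w)=1$. The vector $v=\Sigma_i^{1/2}w$ is a unit vector and defines the same linear function on $U_i$. Evaluation at $v$ is feasible, so $\mathbb E_{\mu_i}\psi(\langle w,x\rangle)\le1$. The moment bounds follow by homogeneity.

In mode (a), suppose $\Lambda\|v\|_2^4-\mathbb E_{\mu_i}u_x^4$ were not a sum of squares. The cone of sums of squares is closed and has $\|v\|_2^4$ in its interior. Hence some functional on quartic forms is nonnegative on squares, equals $1$ on $\|v\|_2^4$, and is negative on this form. Extend it to all polynomials of degree at most four by sending odd terms to zero and homogenizing even terms with $\|v\|_2^2$. This is a pseudo-expectation on the sphere with value above $1$, a contradiction.

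*Rejection.* Iteration $i$ increases $\mathbb E_\mu\min(s,1)$ by
$$\gamma_i\,\mu(U_i)\,\tilde{\mathbb E}_i\mathbb E_{\mu_i}\psi(u_x)>\gamma_i/2.$$
Thus $\sum_i\gamma_i\le2$, and $\tilde{\mathbb E}$ is a convex combination of pseudo-expectations. Since $\psi(0)=0$, the final score is $s(x)=2\tilde{\mathbb E}\psi(u_x)$. Therefore $\mu(B_1)<1-c$.

Let $U$ be the last set $U_i$ that was processed, and let $F=\mathbb E_\mu[\mathbb 1_Uu_x^2]$. For every processed $i$ we have $U\subseteq U_i$, so $F\preceq\sigma_{\mu_i}^2$. Under the substitution at step $i$, $\sigma_{\mu_i}^2=\|v\|_2^2$. Hence $\tilde{\mathbb E}_i[FP]\le\tilde{\mathbb E}_iP$. Evaluation at zero satisfies the same inequality, and averaging gives (1). ∎

**Proof of Lemma 5.2.** The hypothesis forces $\|M\|\ge1$. Put $\tau=2/\sqrt c$ and write $g=\xi M+g^\perp$, where $g^\perp$ is orthogonal to $M$ and independent of $\xi$. Since $\xi\|M\|$ is standard normal, the event $\xi\in[3\tau,4\tau]$ has probability at least $\exp(-O(D^2/c))$.

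Let $Z=\{x:|\langle g^\perp,z_x\rangle|>\tau\}$. By Chebyshev's inequality, each point lies in $Z$ with probability at most $c/4$. By Markov's inequality, $\mu(Z)+\nu(Z)\le c$ with probability at least $1/2$.

Assume both events and take $x\notin Z$. If $\langle z_x,M\rangle\ge1$, then $\langle g,z_x\rangle\ge2\tau$, so $x\in B$. If $x\in B$, then $\xi\langle z_x,M\rangle\ge\tau$, so $\langle z_x,M\rangle\ge1/4$. Therefore $\nu(B)-\mu(B)\ge2c-c$. ∎

**Proof of Lemma 5.3.** If $\nu(B_1)\ge1-c/2$, then $B_1$ works by Lemma 5.1. Assume otherwise. Then
$$\tilde{\mathbb E}\,\mathbb E_\nu\psi(u_x)>c/4.\tag{3}$$
Write $\sigma=\sigma_\nu$ and $a_j=\tilde{\mathbb E}\sigma^{2j}$. Since $a_0=1$, Fact 3.1 gives
$$a_i\le a_j^{i/j}\qquad(0\le i\le j\le q,\ j\ge1).\tag{4}$$

*Case 1: $a_q\ge\Gamma$.* We show that $B_2$ works. Put
$$e_i(x)=\tilde{\mathbb E}[u_x^{2i}\sigma^{2q-2i}],\qquad \hat M=\sigma^q/\sqrt{a_q}.$$
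Then $e_0=a_q$, $\|\hat M\|=1$, $\|u_x^q\|^2=e_q(x)$, and $\langle u_x^q,\hat M\rangle=e_{q/2}(x)/\sqrt{a_q}$.

First consider $\nu$. The function $e_1$ is a positive semidefinite quadratic form with $\mathbb E_\nu e_1=a_q$. By Fact 3.2, $e_1\ge a_q/2$ on $\nu$-mass at least $8c$. Admissibility gives $\mathbb E_\nu e_q\le A_qa_q$, so $e_q\le A_qa_q/c$ outside $\nu$-mass $c$.

Where both bounds hold, log-convexity gives $e_i\ge2^{-i}a_q$ for all $i$. Consequently
$$\|u_x^q\|^2\ge2^{-q}\Gamma=r^2,\qquad\langle\zeta_x,\hat M\rangle=\frac{e_{q/2}}{\sqrt{a_qe_q}}\ge\kappa.$$
Thus $\nu(\langle\zeta_x,\hat M\rangle\ge\kappa)\ge7c$.

Now consider $\mu$. By (1) and (4),
$$\mathbb E_\mu[\mathbb 1_Ue_1]\le a_{q-1}\le a_q^{1-1/q}.$$
Outside $\mu$-mass $2c$, we therefore have $e_1\le a_q^{1-1/q}/c$. Interpolating between indices $1$ and $q$ at such a point gives
$$e_{q/2}\le e_1^{\frac q{2q-2}}\,e_q^{\frac{q-2}{2q-2}}\le c^{-1}\sqrt{a_q}\,\|u_x^q\|^{1-\frac1{q-1}}.$$
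Either $\zeta_x=0$, or $\langle\zeta_x,\hat M\rangle\le c^{-1}r^{-1/(q-1)}=\kappa/5$. Thus $\mu(\langle\zeta_x,\hat M\rangle\ge\kappa/4)\le2c$. Lemma 5.2 applies with $M=\hat M/\kappa$ and $D=1/\kappa$.

Mode (a) always falls into this case. Indeed, (3) gives
$$a_2>\frac{c\Lambda}{4A}\ge\frac{400A}{c^3}=\Gamma.$$
Here $D^2/c=4A/c^2=O(A^3)$, which gives the stated $p_0$.

*Case 2: mode (b) and $a_q<\Gamma$.* We show that $B_3$ works. Admissibility and (3) give $\sum_{j\le t}a_j/C_0^j>c/4$. Since $C_0=64/c^2$ and $\sum_{j\ge1}(c/8)^j\le c/4$, some $j\le t$ has $a_j\ge(8/c)^j$. Define
$$Q(x)=\tilde{\mathbb E}[u_x^2\sigma^{2j-2}]/a_j.$$
This is a positive semidefinite quadratic form with $\mathbb E_\nu Q=1$, so $\nu(Q\ge1/2)\ge8c$. By (1) and (4),
$$\mathbb E_\mu[\mathbb 1_UQ]\le a_{j-1}/a_j\le a_j^{-1/j}\le c/8.$$
Hence $\mu(Q\ge1/8)\le2c$.

By (4), every $a_i$ is at most $\Gamma$. Thus $\mathbb E_\nu\|u_x^2\|^2\le Aa_2\le A\Gamma$, and $\|u_x^2\|\le R$ outside $\nu$-mass $c$.

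Take $M=2R\sigma^{2j-2}/a_j$. Its degree is at most $q$, and $\|M\|^2=4R^2a_{2j-2}/a_j^2\le4R^2\Gamma$. We have $\langle\zeta'_x,M\rangle=2Q(x)$ when $\|u_x^2\|\le R$, and zero otherwise. Therefore
$$\nu(\langle\zeta'_x,M\rangle\ge1)\ge7c,\qquad\mu(\langle\zeta'_x,M\rangle\ge1/4)\le2c.$$
Lemma 5.2 applies with $D=2R\sqrt\Gamma$.

In every case, the appropriate type of cut is chosen with probability $1/3$. ∎

## B ANALYSIS OF ALGORITHM 1

**Proof of Proposition 5.4 and Theorem 1.2.** At most $T$ updates precede an output. Before the final pruning, $\omega\ge e^{-2cT}\ge\alpha^{4/c}=\alpha^{128A}$. Pruning retains at least half of the mass, and Lemma 5.1 gives the moment bounds.

Fix an admissible $\nu\le\lambda/\alpha$. Call a cut successful if $\nu(B)\ge\mu(B)+c/2$. If $\mu'$ is the distribution after such a cut, Hoeffding's lemma gives
$$\begin{aligned}\mathrm{KL}(\nu\|\mu')-\mathrm{KL}(\nu\|\mu)&=2c\,\nu(B^c)+\log\mathbb E_\mu e^{-2c\mathbb 1_{B^c}}\\&\le2c\big(\nu(B^c)-\mu(B^c)\big)+c^2/2\le-c^2/2.\end{aligned}$$
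Initially, $\mathrm{KL}(\nu\|\lambda)\le\log(1/\alpha)$. After $T$ successful cuts the divergence is below $c^2/2$, so no further successful cut exists. By Lemma 5.3, Algorithm 2 must then accept.

Conditional on the past, each cut is successful with probability at least $p_0$. A trial therefore returns an output with probability at least $p_0^T$. We use $\lceil p_0^{-T}\log(1/\delta)\rceil$ trials. In mode (a), $p_0^{-T}=\alpha^{-O(A^5)}$. ∎

## C SAMPLE COMPLEXITY AND THE PARTITION

**Proof of Lemma 5.5.** Condition on the component of each example. Fix a component with $n_i\ge\beta n/K$. Choose coordinates on its linear span in which $\mathbb Exx^\top=I$, and discard examples with $\|x\|_2^2>d/\beta$. With probability $1-\delta/K$, the following three statements hold.

- At most $2\beta n_i$ examples are discarded, by the Markov and Hoeffding inequalities.
- For all $w$, at most $2\beta n_i$ examples have $|\langle w,x\rangle|<\theta(\beta)\|w\|_2$. This is uniform convergence for slabs, whose VC dimension is $O(d)$.
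- For $j\le q$, the matrix $n_i^{-1}\sum_{\rm kept}x^{\otimes j}(x^{\otimes j})^\top$ is within $1$ of its expectation in Frobenius norm, by Hoeffding's inequality for each entry.

Truncation only decreases the expected matrix in the semidefinite order. Hence
$$n_i^{-1}\sum_{\rm kept}u_x^{2j}\preceq(A_j+1)\|w\|_2^{2j}.$$

Let $\nu$ come from a weighting of total weight at least $4\beta n_i$. For each $w$, at least half of $\nu$ lies outside the slab. Thus $\|w\|_2^2\preceq2\sigma_\nu^2/\theta(\beta)^2$.

If $0\preceq P\preceq Q$, then $P^j\preceq Q^j$, by factoring $Q^j-P^j$. Therefore
$$\mathbb E_\nu u_x^{2j}\preceq\frac{A_j+1}{4\beta}\Big(\frac2{\theta(\beta)^2}\Big)^j\sigma_\nu^{2j}\preceq A'_j\sigma_\nu^{2j}.\qquad∎$$

**Proof of Proposition 5.6.** Put $\alpha=4\beta^2/K$ and $\ell\equiv1$. Run Algorithm 1 with bounds $A'_j$ on the distribution $\lambda\propto\rho\ell$. Given its output $\omega$, record $\pi_a=\ell\omega$ and replace $\ell$ by $\ell(1-\omega)$. Repeat until it fails or $\sum_S\rho\ell<\beta n$.

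Each cell removes weight at least $\beta n\alpha^{128A'_2}/2$. There are therefore at most $2\beta^{-1}\alpha^{-128A'_2}$ cells. Divide the failure probability equally among the possible calls.

Suppose the unchanged examples have remaining weight above $7\beta n$. Small components account for at most $\beta n$, and discarded examples for at most $2\beta n$. Some large component then has weight at least $4\beta n_i\ge\alpha n$ on its kept, unchanged examples.

Normalizing this weight gives an admissible $\nu\le\lambda/\alpha$. This also covers adversarial deletions, since Lemma 5.5 allows zero weights. By Proposition 5.4, the process continues except with the allotted failure probability. Finally, corrupted examples contribute at most $\eta n$. ∎

**The examples in Remark 1.7.** Nonnegative binary forms are sums of squares, so $(P+Q)^{2j}\preceq2^{2j}(P^{2j}+Q^{2j})$. Split $\langle w,x\rangle$ into its centered part and its mean. With (R1), this shows that every logconcave distribution is admissible with $A_j=(b_0j)^{2j}$, for a universal $b_0$. By (R3), we may take $\theta(\beta)$ proportional to $\beta$.

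For polynomial images of Gaussians, replace each Gaussian coordinate by a normalized sum of signs and apply (R2). The quartic forms converge, and the cone of sums of squares is closed. Anti-concentration is (R3).

A centered Student vector is a Gaussian vector times an independent positive scalar with finite fourth moment. Its fourth moment form is thus a constant times the square of its variance form. The mean is handled as above. For anti-concentration, discard small values of the scalar and apply (R3) conditionally.

**Proof of Theorem 1.3.** Apply Proposition 5.6 with $\rho\equiv1$ and $\beta=\epsilon/7$. Mode (a) gives $\Lambda=2^{31}(A'_2)^6$. For logconcave components, mode (b) gives the bounds $(2^{16}(A'_2)^2)^jA'_j$. By (2), these are at most $(bj)^{2j}$, with $b$ independent of $t$. ∎

## D LEARNING GUARANTEES

**Uniform convergence.** Each $\omega$ is determined by $O(\log(2K))$ cuts and one polynomial $s$. Each cut can be tested by comparing polynomials of degree at most $2q$, after squaring to remove the norm.

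Every hypothesis below is therefore evaluated with $\mathrm{poly}(d,K)$ parameters and operations, independently of $n$. By (R4), the superlevel sets of its loss belong to a class of VC dimension $\mathrm{poly}(d,K)$. The losses are bounded. A polynomial clean sample thus estimates them uniformly to any fixed accuracy, including for hypotheses chosen after corruption.

**A basic inequality.** Let $\mu$ be $\Lambda$-certified, let $u$ be linear with $\mathbb E_\mu u^2=1$, and let $E$ have mass $\eta'$. Hölder's inequality gives $1\le(\mathbb E|u|)^{2/3}\Lambda^{1/3}$. With Cauchy–Schwarz,
$$\mathbb E|u|-2\mathbb E[|u|\mathbb 1_E]\ge\Lambda^{-1/2}-2\sqrt{\eta'}.\tag{5}$$

**Proof of Lemma 5.7.** By least squares, find the linear function $u$ maximizing $\mathbb E[yu]$ subject to $\mathbb Eu^2\le1$. Comparing with the normalized target and using (5) gives $\mathbb E[yu]\ge\Lambda^{-1/2}-2\sqrt{\eta'}$. If the target vanishes on the support, then $\eta'=1$ and this bound is trivial.

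Let $h$ be $u/H$ clipped to $[-1,1]$. Clipping changes $\mathbb E[yu/H]$ by at most $\mathbb E[|u|\mathbb 1(|u|>H)]/H\le1/H^2$. ∎

**Proof of Theorem 1.4.** Set $\epsilon'=\epsilon/k^2$ and $\beta=\epsilon'/16$. Let $\Lambda$ be the resulting constant in Proposition 5.6, and set $\eta_0=\epsilon'/(256\Lambda)$.

Fix two classes and relabel their examples by $y=\pm1$. Their unchanged examples are strictly linearly separable: take the difference of the two scores and perturb its constant term to resolve ties.

Let $\rho$ be a $[0,1]$-weighting of the examples with these two labels, with total weight $V\ge\epsilon'n$. Apply Proposition 5.6. Since $7\beta+\eta\le\epsilon'/2$, the relative cell masses $m_a=\sum_S\rho\pi_a/V$ sum to at least $1/2$.

If $\eta_a$ is the corrupted fraction of cell $a$, then
$$\sum_am_a\sqrt{\eta_a}\le\sqrt{\eta/\epsilon'}\le\frac1{16\sqrt\Lambda}.$$
Apply Lemma 5.7 in each cell with $H=8\sqrt\Lambda$, obtaining $h_a$. The function $h=\sum_a\pi_ah_a$ takes values in $[-1,1]$ and satisfies
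$$\frac1V\sum_S\rho\,yh\ge\frac1{8\sqrt\Lambda}\cdot\frac{\frac12-\frac18-\frac18}{\sqrt\Lambda}=\frac1{32\Lambda}=:\gamma.$$

We now boost. Let $\phi(z)=1-z$ for $z\le0$ and $\phi(z)=e^{-z}$ for $z\ge0$. Start with $F=0$ and use the weights $\rho=-\phi'(yF(x))\in[0,1]$. While their total is at least $\epsilon'n$, compute $h$ as above and add $\gamma\epsilon'h$ to $F$.

The derivative $\phi'$ is $1$-Lipschitz, so each step lowers $\sum\phi(yF(x))$ by at least $(\gamma\epsilon')^2n/2$. This potential is nonnegative and starts at most $n$. There are thus at most $2/(\gamma\epsilon')^2$ steps. At the end, fewer than $\epsilon'n$ examples have $yF(x)\le0$.

Repeat for every pair of classes, dividing the failure probability among all calls. Predict the class that wins all its comparisons, or class $1$ if there is none. This hypothesis errs on at most $\binom k2\epsilon'n\le\epsilon n/2$ examples of $S$. Its error on the original clean sample is at most $\epsilon/2+\eta\le3\epsilon/4$. Uniform convergence finishes the proof. ∎

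**Proof of Theorem 1.5.** Apply Proposition 5.6 with $\rho\equiv1$ and $\beta=\epsilon/56$, and set $\eta_0=\epsilon/(44\Lambda)$. In each cell, find $w_a$ minimizing $\mathbb E|y-\langle w_a,x\rangle|$.

Call a cell good if its corrupted set $E$ has relative mass below $1/(4\Lambda)$. For $u=\langle w_a-w^*,x\rangle$, the loss of $w_a$ exceeds that of $w^*$ by at least $\mathbb E|u|-2\mathbb E[|u|\mathbb 1_E]$. By (5) and optimality, $u$ vanishes on the support of every good cell. The other cells have total weight at most $4\Lambda\eta n$.

At $x$, let cell $a$ vote for $\langle w_a,x\rangle$ with weight $\pi_a(x)$. Predict a value that receives weight above $1/2$, or zero if there is none. By Markov's inequality, the error on the original clean sample is at most
$$2(7\beta+\eta+4\Lambda\eta)+\eta\le\epsilon/2.$$
Uniform convergence applies. ∎

**Proof of Lemma 5.8.** Otherwise there is a counterexample $(P_t,f_t)$ for every $t$. The second moment bound makes the laws $P_t$ tight. Along a subsequence, $P_t\to P$ weakly and $f_t\to f$ locally uniformly, by the Arzelà–Ascoli theorem.

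The limit $P$ satisfies all the moment bounds, so it has a finite exponential moment. Polynomials are then dense in $L^2(P)$. Indeed, if $G$ is orthogonal to them, the Fourier transform of $G\,dP$ is real analytic and has all derivatives zero at the origin. Hence $G=0$.

Choose a polynomial $p$ with $\mathbb E_P(f-p)^2<\epsilon^2$. For large $t$, the moment bounds make $(f_t-p)^2$ uniformly integrable under $P_t$. Therefore $\mathbb E_{P_t}(f_t-p)^2\to\mathbb E_P(f-p)^2$. This contradicts the choice of the counterexamples. ∎

**Proof of Theorem 1.6.** We may assume $\epsilon<1$. Put $\beta=\epsilon/20$. Let $b$ be the constant from the proof of Theorem 1.3 for this $\beta$. Choose $t$ from Lemma 5.8 with parameters $b\sqrt{20L/\beta}$, $m$ and $\beta$. This order of choices is valid because $b$ does not depend on $t$.

Apply Proposition 5.6 in mode (b), with $\rho\equiv1$ and $\eta=0$. In each cell, fit a polynomial of degree at most $t$ by least squares and clip it to $[-1,1]$, obtaining $h_a$. Return $h=\sum_a\pi_ah_a$.

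Fix a model $f(Wx)$ with loss at most $\mathrm{OPT}+\beta$. Clipping $f$ to $[-1,1]$ does not increase its loss. With probability at least $0.95$, the sample mean of $\|Wx\|_2^2$ is at most $20L$. The cells in which this mean exceeds $20L/\beta$ then have total weight at most $\beta n$.

In every other cell, Lemma 5.8 applies to $z=Wx$. The squared loss of $h_a$ in that cell therefore exceeds that of $f(Wx)$ by at most $4\beta+\beta^2\le5\beta$.

By convexity,
$$(y-h)^2\le\sum_a\pi_a(y-h_a)^2+\Big(1-\sum_a\pi_a\Big)y^2.$$
The exceptional cells contribute at most $4\beta$ to the sample loss, and the uncovered weight at most $7\beta$. The sample loss of $h$ thus exceeds that of $f(Wx)$ by at most $16\beta$.

Uniform convergence for $h$ and Hoeffding's inequality for the fixed model each add at most $\beta$. Allowing total failure probability $0.05$ for these bounds and the partition, the true loss is at most $\mathrm{OPT}+19\beta\le\mathrm{OPT}+\epsilon$ with probability at least $0.9$. ∎
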